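# An Entropy Ball for Spurious Structure after Screening in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lack-of-fit tests in ultrahigh dimension split the sample because covariates selected from noise can imitate real structure. We determine which structure they can imitate. Suppose that $s$ of $p$ covariates, independent of the response and the active covariates, are combined into a fixed number of standardized indices. Let $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to R\in(0,\infty)$. For normal covariates with bounded covariance norm, the set of attainable joint empirical distributions converges to a Kullback–Leibler ball of radius exactly $R$. The same holds for independent sub-Gaussian covariates when all coefficients are small. Every point of the ball is reached, to any fixed accuracy, by a bounded number of rounds of marginal screening. For independent covariates this takes $O(np)$ operations, so exhaustive search has no first-order advantage, even for nonconvex criteria. We deduce exact limits for sparse M-estimation, for spurious inverse regression eigenvalues and for the concealment of a true lack of fit. For standard normal designs, we extend the limit of best-subset estimation to single-index models with many weak signals.

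*Key words and phrases:* Best-subset selection, data splitting, Föllmer drift, iterated screening, lack-of-fit test, projection pursuit, spurious correlation.

## 1. Introduction

Let $\mathbf y$ be a response, $\mathbf w$ a vector of active covariates and $\mathbf z\in\mathbb R^p$ a vector of inactive ones. Sufficient dimension reduction replaces the covariates by a few linear indices and studies their joint distribution with $\mathbf y$ (Li, 1991; Cook and Li, 2002). When $p$ greatly exceeds the sample size $n$, the indices are built from a screened subset, which usually contains some number $s$ of inactive covariates.

Zhang, Zhong and Zhu (2020) combined screening with a lack-of-fit test for the structural dimension. They found that the test rejects too often if both stages use the same data. They attributed this to spurious correlation and therefore split the sample. They also suggested retaining more covariates, or iterating the screening, to avoid missing active ones. Their test concerns the shape of a regression surface, which a correlation coefficient does not describe. This raises two questions. Which joint distributions can selected noise display? How many of them can a feasible screening method produce?

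Earlier answers are partial. Fan, Guo and Hao (2012) showed that spurious correlation biases variance estimation. Fan, Shao and Zhou (2018) approximated the distribution of the maximum spurious correlation, and Fan and Zhou (2016) treated likelihood analogues. These approximations require $s\log p$ to be at most a small power of $n$. Recent lack-of-fit theory likewise assumes conditions such as $s^2\log^3p=o(n)$ (Tan, Tang and Zhu, 2026).

Entire distributions have been studied in projection pursuit since Diaconis and Freedman (1984). Bickel, Kur and Nadler (2018) proved that sufficiently sparse projections of normal data all look normal. For dense projections with $p$ proportional to $n$, Montanari and Zhou (2022) gave inner and outer bounds on the attainable distributions, but these bounds do not coincide. Montanari and Zhou (2024) used stochastic control to describe a subset reachable by message passing.

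We work at the scale where spurious structure is of constant size,
$$
s\log(p/s)/n\to R\in(0,\infty). \tag{1.1}
$$
This scale arises naturally. The screening size $s=[n/\log n]$ of Fan and Lv (2008), with $p=n^a$ and $a>1$, gives $R=a-1$. For the dimensions of the rat eye data in Zhang, Zhong and Zhu (2020), with $s=16$, the ratio in (1.1) is $0.94$.

We answer both questions for normal covariates with bounded covariance norm, and for independent sub-Gaussian covariates with small coefficients. A distribution is attainable exactly when its Kullback–Leibler divergence from the distribution with independent normal indices is at most $R$. Iterated marginal screening approximates every such distribution.

Several ingredients have precedents. Our outer bound is a covering and large deviation argument, related to the Kullback–Leibler bound of Montanari and Zhou (2022). For squared error, Venkataramanan, Sarkar and Tatikonda (2014) showed that greedy selection with unequal coefficients attains the Gaussian distortion–rate function. This is the closest special case of our result. Flamich, Havasi and Hernández-Lobato (2020) encoded a normal vector through summands that share its relative entropy. The drift that guides our screening is due to Föllmer (1985); see also Lehec (2013). To our knowledge, the exact attainable set, its invariance across designs, and its attainment by screening are new.

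Section 2 identifies the limit set and describes the procedure. Section 3 states its properties, Section 4 works out examples, and Section 5 allows many weak signals. The conditions are collected in the Appendix, and the proofs follow in the Supplementary Material.

We write $\gamma_d$ for the standard normal distribution on $\mathbb R^d$, $\mu(\phi)$ for $\int\phi\,d\mu$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The bounded Lipschitz distance $\rho$ metrizes weak convergence. Convergence in the Wasserstein distance $W_2$ is weak convergence together with convergence of second moments. Throughout, $\ell=\log(p/s)$, and $C$ is a constant whose value may change.

## 2. A New Screening Procedure

### 2.1 The Set of Spurious Distributions

Put $\mathbf u=(\mathbf w,\mathbf y)$, with fixed distribution $P$. The vector $\mathbf z$ is independent of $\mathbf u$ and has covariance $\Sigma$. Condition (C3) allows two designs: (a) $\mathbf z$ is normal with $\|\Sigma\|$ bounded, or (b) its coordinates are independent and sub-Gaussian.

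Fix $d\ge1$. Let $\mathcal B_n$ be the set of $p\times d$ matrices $\mathbf B$ with at most $s$ nonzero rows and $\mathbf B^{\rm T}\Sigma\mathbf B=I_d$. In design (b), we also require every row to have norm at most $\delta_n$, where $s^{-1/4}\le\delta_n\to0$. Some such restriction is needed, since a single non-normal covariate is already a non-normal index. The reduced data are described by
$$
\mu_{\mathbf B}=\frac1n\sum_{i=1}^n\delta_{(\mathbf u_i,\ \mathbf B^{\rm T}\mathbf z_i)} .
$$
For a distribution $\mu$ of $(\mathbf u,\mathbf v)$, let $H(\mu)={\rm KL}(\mu\,\|\,P\otimes\gamma_d)$, and define
$$
\mathcal K_R=\{\mu:\ \mathbf u\text{ has distribution }P\text{ under }\mu,\ \ H(\mu)\le R\}.
$$
This set is convex and weakly compact.

**Theorem 1.** *Under Conditions (C1)–(C3), in probability,*
$$
\sup_{\mathbf B\in\mathcal B_n}\ \inf_{\mu\in\mathcal K_R}\rho(\mu_{\mathbf B},\mu)\to0
\qquad\text{and}\qquad
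\sup_{\mu\in\mathcal K_R}\ \inf_{\mathbf B\in\mathcal B_n}\rho(\mu_{\mathbf B},\mu)\to0 .
$$

The first statement limits every rule that chooses $\mathbf B$ from the data. The second says that the limit is exact. We prove it by construction.

### 2.2 Drift-Guided Feature Screening

**Stage 1: A Pool of Covariates**

A *pool* is a nonrandom set $\mathcal J$ of covariates with $\log(p/|\mathcal J|)=o(\ell)$ and $\|\Sigma_{\mathcal J}-I\|\to0$. For independent covariates we take all of them.

In design (a), a pool exists by a theorem of Bourgain and Tzafriri (1987), which also follows from the paving theorem of Marcus, Spielman and Srivastava (2015). It states that, for each $\epsilon>0$, there is $c(\epsilon)>0$ such that every $p\times p$ matrix $A$ with zero diagonal has a principal submatrix of order at least $c(\epsilon)p$ and norm at most $\epsilon\|A\|$. Apply it to $\Sigma-I$, letting $\epsilon\to0$ so slowly that $\log c(\epsilon)=o(\ell)$.

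**Stage 2: Iterated Screening**

Call $f(\mathbf u,\mathbf v)$ *regular* if it is smooth, bounded and bounded away from zero, has bounded derivatives of every order, and satisfies $\int f(\mathbf u,\mathbf v)\,d\gamma_d(\mathbf v)=1$ for all $\mathbf u$. Let $\mu_f$ have density $f$ relative to $P\otimes\gamma_d$. Its drift is
$$
\mathbf b(t,\mathbf u,\boldsymbol\xi)=\nabla_{\boldsymbol\xi}\log\int f\{\mathbf u,\boldsymbol\xi+(1-t)^{1/2}\mathbf v\}\,d\gamma_d(\mathbf v),\qquad 0\le t\le1. \tag{2.1}
$$
Each round uses one coordinate of the drift as a working response. We call the result drift-guided feature screening (DRIFTS).

---

**Algorithm 1** The DRIFTS Procedure, with a regular $f$ and an integer $N$ as input

**Step 1.** Divide the pool into $Nd$ blocks of nearly equal size, labelled $(j,c)$ for $0\le j<N$ and $1\le c\le d$. Set $\boldsymbol\xi_i=\mathbf 0\in\mathbb R^d$ for every $i$. Run Steps 2 and 3 for $j=0,\dots,N-1$.

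**Step 2.** For each $c$, let $b_i$ be coordinate $c$ of $N^{-1/2}\mathbf b(j/N,\mathbf u_i,\boldsymbol\xi_i)$. Give covariate $l$ in block $(j,c)$ the score $\sum_ib_iz_{il}$. Keep the
$$
s_{jc}=\Big\lceil s^{1/2}+\frac1{2\ell}\sum_{i=1}^nb_i^2\Big\rceil
$$
covariates with the largest absolute scores. Let $\boldsymbol\beta_{jc}\in\mathbb R^p$ equal $\pm s_{jc}^{-1/2}$ on these covariates, according to the sign of the score, and zero elsewhere.

**Step 3.** For every $i$ and $c$, add $N^{-1/2}\boldsymbol\beta_{jc}^{\rm T}\mathbf z_i$ to coordinate $c$ of $\boldsymbol\xi_i$.

**Step 4.** Let $\widetilde{\mathbf B}$ have columns $N^{-1/2}\sum_j\boldsymbol\beta_{jc}$. Return $\widehat{\mathbf B}=\widetilde{\mathbf B}(\widetilde{\mathbf B}^{\rm T}\Sigma\widetilde{\mathbf B})^{-1/2}$.

---

REMARK 1: Each covariate is scored at most once. Given the pool, the procedure needs $O(np)$ arithmetic operations and $nN$ evaluations of (2.1). For correlated covariates, $\Sigma$ is used to choose the pool and in Step 4.

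REMARK 2: Averaging $s'$ top-ranked covariates shifts the vector of index values by about $(2s'\ell)^{1/2}$ in the direction of the working response. A shift by $(b_1,\dots,b_n)$ therefore costs $\sum_ib_i^2/(2\ell)$ covariates. The total cost is about $n/\ell$ times the energy of the drift, and the energy of (2.1) is $H(\mu_f)$. This accounting needs coefficients of unequal magnitude. We make no claim for equal magnitudes, where related problems show evidence of computational gaps (Gamarnik and Li, 2018).

## 3. Theoretical Properties

The next theorem shows that the procedure reaches the whole ball.

**Theorem 2.** *Assume (C1)–(C3). For every $\mu\in\mathcal K_R$ and $\epsilon>0$, there is an input $(f,N)$, depending only on $(\mu,R,\epsilon)$, such that with probability tending to one*
$$
\widehat{\mathbf B}\in\mathcal B_n\qquad\text{and}\qquad W_2(\mu_{\widehat{\mathbf B}},\mu)\le\epsilon .
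$$

Iteration matters. A single round of correlation screening creates only a mean shift in one direction, however the retained covariates are then combined.

**Proposition 1.** *Assume (C1), (C2) and $\mathbf z\sim N(\mathbf 0,I_p)$. Let $b(\mathbf u)$ be bounded and Lipschitz, scaled so that $P(b^2)=2R$. Keep the $s$ covariates with the largest $|\sum_ib(\mathbf u_i)z_{il}|$. Uniformly over $\mathbf B\in\mathcal B_n$ supported on them, $\mu_{\mathbf B}$ is within $o_P(1)$, in $\rho$, of the distribution of $(\mathbf u,\ \mathbf a\,b(\mathbf u)+\mathbf g)$ for some $|\mathbf a|\le1$. Here $\mathbf g\sim\gamma_d$ is independent of $\mathbf u$.*

We next turn to optimized criteria. Let $\Theta$ be a compact metric space, and let $L$ be a continuous loss with
$$
0\le L(\mathbf u,\mathbf v,\theta)\le C(1+|\mathbf u|^2+|\mathbf v|^2). \tag{3.1}
$$
No convexity is assumed. An example is multi-index least squares, $L=|\mathbf y-\mathbf m(A_1\mathbf w+A_2\mathbf v)|^2$. In that case $\theta=(A_1,A_2,\mathbf m)$ ranges over bounded matrices and uniformly bounded, uniformly Lipschitz links. Define
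$$
V(\theta)=\sup_{\tau>0}\Big[-\tau\,E\log\int\exp\{-L(\mathbf u,\mathbf v,\theta)/\tau\}\,d\gamma_d(\mathbf v)-\tau R\Big]. \tag{3.2}
$$

**Theorem 3.** *Assume (C1)–(C3). The following limits hold in probability.*

*(i) If a functional $T$ is weakly continuous at every point of $\mathcal K_R$, then $\sup_{\mathbf B\in\mathcal B_n}T(\mu_{\mathbf B})\to\max_{\mathcal K_R}T$.*

*(ii) For a continuous loss satisfying (3.1),*
$$
\inf_{\mathbf B\in\mathcal B_n,\ \theta\in\Theta}\ \frac1n\sum_{i=1}^nL(\mathbf u_i,\mathbf B^{\rm T}\mathbf z_i,\theta)\to\min_\Theta V .
$$
*If $(\mathbf B,\theta)$ attains this infimum up to $o_P(1)$, the distance from $\theta$ to $\arg\min V$ tends to zero.*

*In both parts, for every $\epsilon>0$, Algorithm 1 with a suitable fixed input comes within $\epsilon$ of the optimum with probability tending to one.*

Part (i) gives the price of not splitting the data. A critical value above $\max_{\mathcal K_R}T$ is asymptotically safe against every choice of indices in $\mathcal B_n$. Any smaller critical value can be exceeded by iterated screening with probability tending to one. These are first-order statements; we do not derive limit distributions.

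## 4. Worked Examples

Conditions (C1)–(C3) are assumed throughout. For $\mu\in\mathcal K_R$, put $S=E(\mathbf v\mathbf v^{\rm T})$ and $W=E\,{\rm cov}(\mathbf v\mid\mathbf u)$. The maximum entropy property of the normal distribution and Jensen's inequality give
$$
2H(\mu)\ \ge\ {\rm tr}\,S-d-\log\det W\ \ge\ \log(\det S/\det W). \tag{4.1}
$$

**Example 1 (A forged regression).** Let $\mathbf u=Y$ be a nonconstant scalar response, so that no covariate is active. Take any regression model for $(Y,\mathbf v)$ with $\mathbf v\sim\gamma_d$ and the correct distribution of $Y$. Then $H$ is the mutual information $I(Y;\mathbf v)$. Hence the model can be forged from noise if and only if $I(Y;\mathbf v)\le R$.

In particular, every structural dimension can be forged at every $R>0$. Take the density $1+\epsilon h(Y)\psi(\mathbf v)$, where $h$ is bounded, centered and correlated with $Y$, and $\psi(\mathbf v)=\sum_{c\le d}(\cos v_c-e^{-1/2})$. Then $H=O(\epsilon^2)$, and $E(Y\mid\mathbf v)=EY+\epsilon E\{Yh(Y)\}\psi(\mathbf v)$ has structural dimension $d$.

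**Example 2 (Sliced inverse regression).** Let $\mathbf u$ be a slice label taking finitely many values, more than $d$ of them with positive probability. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the between-slice sample covariance of $\mathbf B^{\rm T}\mathbf z$ relative to its total sample covariance. The attainable limits are exactly the ordered vectors in $[0,1)^d$ with
$$
-\sum_{c=1}^d\log(1-\lambda_c)\le2R .
$$

For necessity, let $\mu_{\mathbf B}\to\mu\in\mathcal K_R$. Second moments are bounded by Lemma 1, so the between-slice covariance converges to $M={\rm cov}\,E(\mathbf v\mid\mathbf u)$. By Fatou's lemma, every limit of the within-slice covariance is at least $W$. The limiting left side is therefore at most $\log\{\det(M+W)/\det W\}$, and (4.1) applies.

For sufficiency, choose centered slice means with covariance $M={\rm diag}(\lambda_c)$, and let $\mathbf v$ be normal within slices with covariance $I-M$. Then $2H=-\sum_c\log(1-\lambda_c)$, and Theorem 2 applies.

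**Example 3 (A concealed lack of fit).** Selected noise can also hide real structure. Let $Y=m(\mathbf w)+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon\sim N(0,1)$ is independent of $\mathbf w$. Let $h$ be the residual of $m$ from its best affine approximation, and suppose that $\Delta^2=Eh^2>0$. Take $d=1$. Then $\mathcal K_R$ contains a distribution under which $E(Y\mid\mathbf w,v)$ is affine in $(\mathbf w,v)$ if and only if
$$
R\ge{\rm arsinh}(\Delta/\sigma). \tag{4.2}
$$
The threshold depends on $m$ only through $\Delta$, whatever its structural dimension.

To prove necessity, let $\tau$ be the coefficient of $v$ in the affine regression. It is nonzero because $\Delta>0$. Decompose $\tau v$ orthogonally into an affine function of $\mathbf w$ plus $\alpha h+\beta\varepsilon+e$. The regression residual is then $(1-\alpha)h+(\sigma-\beta)\varepsilon-e$. Its orthogonality to $h$ and $v$ gives $\alpha=1$ and $Ee^2=\beta(\sigma-\beta)$. By (4.1), $0<\beta<\sigma$ and
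$$
e^{2H(\mu)}\ge\frac{\Delta^2+\beta\sigma}{\beta(\sigma-\beta)}
=\frac{\Delta^2}{\sigma\beta}+\frac{\Delta^2+\sigma^2}{\sigma(\sigma-\beta)}
\ge\frac{\{\Delta+(\Delta^2+\sigma^2)^{1/2}\}^2}{\sigma^2}.
$$

For sufficiency, take the minimizing $\beta$ and an independent $e\sim N\{0,\beta(\sigma-\beta)\}$. Put $\tau^2=\Delta^2+\beta\sigma$ and $v=(h+\beta\varepsilon+e)/\tau$. Then equality holds throughout, and $E(Y\mid\mathbf w,v)=m-h+\tau v$ is affine.

**Example 4 (Two nonconvex problems).** Let $Y=\pm1$ and $\pi=\gamma_1[t,\infty)$. The largest fraction of observations with margin $Y_i\boldsymbol\beta^{\rm T}\mathbf z_i\ge t$, over $\boldsymbol\beta\in\mathcal B_n$, tends to the largest $q\le1$ with
$$
q\log(q/\pi)+(1-q)\log\{(1-q)/(1-\pi)\}\le R .
$$
Indeed, the boundary $\{Yv=t\}$ is null under every $\mu\in\mathcal K_R$, so Theorem 3(i) applies. The data processing inequality gives the bound, and a density that is constant on each side of the boundary attains it.

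In design (a), the minimum and maximum of $n^{-1}\sum_i(\boldsymbol\beta^{\rm T}\mathbf z_i)^2$ over $\mathcal B_n$ tend to the two roots of $\lambda-1-\log\lambda=2R$. The bounds follow from Lemma 1(ii) with $\phi=(1-1/\lambda)v^2/2$, and $P\otimes N(0,\lambda)$ attains them. Thus union bounds for restricted isometry constants, of the kind studied by Blanchard, Cartis and Tanner (2011), are exact under (C1).

## 5. An Extension: Many Weak Signals

So far the active covariates have been few and have not counted toward $s$. We now let signal and noise compete for the same $s$ places.

Let $\mathbf x\sim N(\mathbf 0,I_p)$, and let $Y$ be independent of $\mathbf x$ given $w=\boldsymbol\beta_0^{\rm T}\mathbf x$. Assume that $(w,Y)$ has a fixed distribution with $EY^2<\infty$, and that $\boldsymbol\beta_0$ is a unit vector with $O(s)$ nonzero entries. Suppose that the sum $F_n(t)$ of its $\lfloor ts\rfloor$ largest squared entries tends to $F(t)$ for every $t>0$. With $F(0)=F(0+)$, the function $F$ is concave and continuous.

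Let $\mathcal D$ be the set of $(t,a_1,a_2,a_3,\theta)$ satisfying
$$
0\le t\le1,\qquad a_1^2+a_2^2+a_3^2=1,\qquad a_1^2\le F(t)(a_1^2+a_2^2),\qquad\theta\in\Theta .
$$
With $w'\sim N(0,1)$ independent of $(w,Y)$, define on $\mathcal D$
$$
\Psi=\sup_{\tau>0}\Big[-\tau E\log\int\exp\{-L(Y,a_1w+a_2w'+a_3v,\theta)/\tau\}\,d\gamma_1(v)-\tau R(1-t)\Big].
$$

**Theorem 4.** *In this model, assume (C1), and let $L$ be continuous and satisfy (3.1). Then, in probability,*
$$
\min_{|\boldsymbol\beta|=1,\ \|\boldsymbol\beta\|_0\le s,\ \theta\in\Theta}\ \frac1n\sum_{i=1}^nL(Y_i,\boldsymbol\beta^{\rm T}\mathbf x_i,\theta)\to\min_{\mathcal D}\Psi .
$$
*Let $(\widehat{\boldsymbol\beta},\widehat\theta)$ be a minimizer, and let $\widehat ts$ be the number of active covariates it selects. Then $(\widehat t,\widehat{\boldsymbol\beta}^{\rm T}\boldsymbol\beta_0,\widehat\theta)$ approaches, in probability, the set of values of $(t,a_1,\theta)$ at minimizers of $\Psi$.*

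Theorem 4 makes no computational claim, since Algorithm 1 does not locate the active covariates.

As an illustration, let $Y=w+\sigma\varepsilon$ with independent standard normal error and $\sigma>0$. Take $L=(Y-\theta v)^2$ with $\theta^2\le1+\sigma^2$. We show in Section S5 that the limit is
$$
\min_{0\le t\le1}\ \{\sigma^2+1-F(t)\}\,e^{-2R(1-t)} . \tag{5.1}
$$
With a bounded number of active covariates, $F=1$, and the naive variance estimate tends to $\sigma^2e^{-2R}$.

Suppose instead that $\boldsymbol\beta_0$ has $\lfloor\pi s\rfloor$ entries of equal magnitude, where $0<\pi\le1$. The logarithm of the criterion in (5.1) is strictly concave on $[0,\pi]$ and increasing afterwards. So the fraction of active covariates selected tends to one if $2\pi R<\log(1+\sigma^{-2})$, and to zero under the reverse strict inequality. This agrees with the threshold found for binary coefficients by Reeves, Xu and Zadik (2019); see also Gamarnik and Zadik (2022). Theorem 4 gives the corresponding formula for general links, losses and coefficient profiles.

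## Appendix: Regularity Conditions

(C1) *(The Scale)* As $n\to\infty$, we have $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to R\in(0,\infty)$. In particular, $s=o(n)$ and $\ell=o(n)$.

(C2) *(The Response and Active Covariates)* The $\mathbf u_i$ are independent draws from a fixed distribution $P$ on a Euclidean space, with finite second moment. They are independent of the $\mathbf z_i$.

(C3) *(The Design)* The $\mathbf z_i$ are independent copies of a vector $\mathbf z$ with zero means, unit variances and covariance $\Sigma$. For a constant $\kappa\ge1$, one of the following holds.

- (a) $\mathbf z$ is normal and $\|\Sigma\|\le\kappa$.
- (b) The coordinates are independent, and $E\exp(tz_l)\le\exp(\kappa t^2/2)$ for all $t$ and $l$. The row restriction of Section 2.1 then applies.

## Supplementary Material: Proofs

### S1. The Outer Bound

Put $c_0=1/2$ in design (a) and $c_0=1/(2\kappa)$ in design (b). Call a continuous function $\phi(\mathbf u,\mathbf v)$, with $\mathbf v\in\mathbb R^D$, *admissible* if $\phi(\mathbf u,\mathbf 0)$ is bounded and, for some $c<c_0$,
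$$
\phi(\mathbf u,\mathbf v)\le C+c|\mathbf v|^2,\qquad
|\phi(\mathbf u,\mathbf v)-\phi(\mathbf u,\mathbf v')|\le C(1+|\mathbf v|+|\mathbf v'|)|\mathbf v-\mathbf v'| .
$$
Write $\Lambda(\phi)=E\log\int e^{\phi(\mathbf u,\mathbf v)}d\gamma_D(\mathbf v)$.

Let $\mathcal T_n$ be a nonrandom family of sets of covariates, of maximal size $o(n)$, with $\limsup n^{-1}\log|\mathcal T_n|\le r<\infty$. We say that it has *rate* $r$. Let $\mathcal B(\mathcal T_n)$ consist of the $p\times D$ matrices supported on a member of $\mathcal T_n$ that satisfy $\mathbf B^{\rm T}\Sigma\mathbf B=I_D$ and, in design (b), the row restriction. The logarithm of the number of sets of size at most $m$ is at most
$$
m\log(ep/m)=m\ell+m\log(es/m)\le m\ell+s. \tag{S.1}
$$

**Lemma 1.** *Let $\mathcal T_n$ have rate $r\ge0$. Uniformly over $\mathbf B\in\mathcal B(\mathcal T_n)$:*

*(i) $\mu_{\mathbf B}(|\mathbf v|^2)\le C$ with probability tending to one;*

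*(ii) $\mu_{\mathbf B}(\phi)\le r+\Lambda(\phi)+o_P(1)$ for each admissible $\phi$;*

*(iii) $\rho(\mu_{\mathbf B},\mathcal K_r)=o_P(1)$.*

*Proof.* (i) If $\mathbf B^{\rm T}\Sigma\mathbf B=I_D$, then $E\exp(\mathbf t^{\rm T}\mathbf B^{\rm T}\mathbf z)\le\exp\{|\mathbf t|^2/(4c_0)\}$, with or without the row restriction. Integrating over a normal $\mathbf t$ gives
$$
E\exp(c|\mathbf B^{\rm T}\mathbf z|^2)\le(1-c/c_0)^{-D/2},\qquad0\le c<c_0. \tag{S.2}
$$
On each member of $\mathcal T_n$, take a $1/2$-net of the unit sphere of the seminorm $|\Sigma^{1/2}\boldsymbol\beta|$. Vectors of seminorm zero may be ignored, since their indices vanish almost surely. The nets contain at most $e^{nr+o(n)}$ points in all. By (S.2), Markov's inequality and the usual passage from a $1/2$-net to the sphere, with probability tending to one
$$
n^{-1}\textstyle\sum_i(\boldsymbol\beta^{\rm T}\mathbf z_i)^2\le C\boldsymbol\beta^{\rm T}\Sigma\boldsymbol\beta
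\quad\text{for all }\boldsymbol\beta\text{ supported on a member of }\mathcal T_n. \tag{S.3}
$$
This proves (i).

(ii) Let $\Lambda_{\mathbf B}(\mathbf u)=\log E_{\mathbf z}\exp\phi(\mathbf u,\mathbf B^{\rm T}\mathbf z)$. It is uniformly bounded above by (S.2), and below by Jensen's inequality. In design (a) it equals $\log\int e^\phi d\gamma_D$. In design (b) it converges to this value for each $\mathbf u$, uniformly in $\mathbf B$. Indeed, Lyapunov's central limit theorem applies along every sequence of such matrices, and (S.2) gives uniform integrability. Bounded convergence and the law of large numbers then yield
$$
\sup_{\mathbf B}\Big|n^{-1}\sum_i\Lambda_{\mathbf B}(\mathbf u_i)-\Lambda(\phi)\Big|=o_P(1).
$$

For fixed $\mathbf B$, the variable $\exp\{n\mu_{\mathbf B}(\phi)-\sum_i\Lambda_{\mathbf B}(\mathbf u_i)\}$ has mean one. It therefore exceeds $e^{n(r+\eta)}$ with probability at most $e^{-n(r+\eta)}$. For fixed $\eta>0$, the set $\mathcal B(\mathcal T_n)$ contains an $\eta$-net, taken support by support in the Frobenius norm of $\Sigma^{1/2}\mathbf B$, with at most $e^{nr+o(n)}$ points. A union bound proves (ii) on the net, up to an error $\eta$. By (S.3), admissibility and the Cauchy–Schwarz inequality, moving to the net changes $\mu_{\mathbf B}(\phi)$ by at most $C\eta$. Let $\eta\downarrow0$.

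(iii) By (i), with probability tending to one all the $\mu_{\mathbf B}$ lie in the weakly compact set of distributions with second moment at most $C$. Let $\mathcal C$ be its compact subset at distance at least $\epsilon$ from $\mathcal K_r$.

For each $\nu\in\mathcal C$ there is a bounded Lipschitz $\phi$ with $\nu(\phi)>r+\Lambda(\phi)$. If the $\mathbf u$-marginal of $\nu$ differs from $P$, take a large multiple of a suitable function of $\mathbf u$. Otherwise $H(\nu)>r$. Then use the Donsker–Varadhan formula
$$
H(\nu)=\sup_\phi\{\nu(\phi)-\log(P\otimes\gamma_D)(e^\phi)\},
$$
together with $\Lambda(\phi)\le\log(P\otimes\gamma_D)(e^\phi)$.

Each strict inequality persists, with a positive margin, on a neighborhood of $\nu$. Finitely many such neighborhoods cover $\mathcal C$, and (ii) excludes each of them. ∎

The next lemma shows that a rule which saturates one of these inequalities determines the entire empirical distribution. It spares us from computing the distribution of the selected covariates.

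**Lemma 2.** *Let $Q$ have $\mathbf u$-marginal $P$ and density $e^{\phi_0}$ relative to $P\otimes\gamma_D$, where $\phi_0$ is admissible and $|\phi_0|\le C(1+|\mathbf v|)$. Let $\mathcal T_n$ have rate $r$. Suppose that a random matrix $\mathbf B_n$ lies in $\mathcal B(\mathcal T_n)$ with probability tending to one, and that $\mu_{\mathbf B_n}(\phi_0)\ge r-o_P(1)$. Then $W_2(\mu_{\mathbf B_n},Q)=o_P(1)$.*

*Proof.* Let $\psi$ be bounded and Lipschitz, or equal to $\pm|\mathbf v|^2$. For small $t>0$, the function $\phi_0+t\psi$ is admissible, and
$$
\Lambda(\phi_0+t\psi)=E\log E_Q(e^{t\psi}\mid\mathbf u)\le\log Q(e^{t\psi})=tQ(\psi)+O(t^2).
$$
Lemma 1(ii) and the hypothesis give $\mu_{\mathbf B_n}(\psi)\le Q(\psi)+O(t)+o_P(1)$. Let $t\downarrow0$, and repeat with $-\psi$. This proves weak convergence and convergence of the second moment of $\mathbf v$. The second moment of $\mathbf u$ converges by (C2). ∎

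### S2. One Round of Screening

**Lemma 3.** *Consider a nonrandom block containing a fixed positive fraction of a pool. Let $b=(b_1,\dots,b_n)$ depend only on the $\mathbf u_i$ and on pool covariates outside the block. Suppose that $|b_i|\le C$ and that $|b|^2/n$ converges in probability to a positive constant. Then the $s$th largest value of $|\sum_ib_iz_{il}|/|b|$ in the block is at least $\{1-o_P(1)\}(2\ell)^{1/2}$.*

*Proof.* Fix $0<\eta<1/2$. In design (b), condition on $b$, with $|b|^2/n$ bounded away from zero. The normalized scores $S_l=\sum_ib_iz_{il}/|b|$ are then independent. Put $t=(1-\eta)(2\ell)^{1/2}$. Since $\ell=o(n)$, we have $\max_it|b_i|/|b|\to0$. Hence, uniformly in $l$, the cumulant generating function $G_l$ of $S_l$ satisfies
$$
G_l(t)=\{1+o(1)\}t^2/2,\qquad G_l'(t)=\{1+o(1)\}t,\qquad G_l''(t)=1+o(1).
$$
Under exponential tilting by $t$, Chebyshev's inequality puts $S_l$ between $(1-2\eta)(2\ell)^{1/2}$ and $(2\ell)^{1/2}$ with probability at least $1/2$. Undoing the tilt gives
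$$
\Pr\{S_l\ge(1-2\eta)(2\ell)^{1/2}\}\ge\tfrac12\exp\{G_l(t)-t(2\ell)^{1/2}\}=\exp[-\{1-\eta^2+o(1)\}\ell].
$$
The block has $s\exp[\{1-o(1)\}\ell]$ members. The number of exceedances is thus a sum of independent indicators whose mean, divided by $s$, tends to infinity. It exceeds $s$ with probability tending to one.

In design (a), condition on the $\mathbf u_i$ and the other pool covariates. The scores are jointly normal, and their covariance is a Schur complement of $\Sigma_{\mathcal J}$. It is therefore at least $(1-\epsilon_n)I$ for some $\epsilon_n\to0$. Write $S_l=S_l'+S_l''$, where the $S_l''$ are independent $N(0,1-\epsilon_n)$ variables, independent of all the $S_l'$. Given the $S_l'$, the events $\{|S_l|\ge x\}$ are independent, and each has probability at least $\Pr(S_l''\ge x)$. The same count applies. ∎

### S3. Discretizing the Drift

For a regular $f$, define an ideal chain as follows. Draw $\mathbf u\sim P$, set $\boldsymbol\xi^{(0)}=\mathbf 0$, and let
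$$
\mathbf g^{(j)}\mid\text{past}\ \sim\ N\{N^{-1/2}\mathbf b(j/N,\mathbf u,\boldsymbol\xi^{(j)}),I_d\},\qquad
\boldsymbol\xi^{(j+1)}=\boldsymbol\xi^{(j)}+N^{-1/2}\mathbf g^{(j)}. \tag{S.4}
$$
Its energy is $(2N)^{-1}\sum_{j<N}E|\mathbf b(j/N,\mathbf u,\boldsymbol\xi^{(j)})|^2$.

**Lemma 4.** *For $\mu\in\mathcal K_R$ and $\epsilon>0$, there are a regular $f$ and an integer $N$ such that the energy is strictly less than $R$, and the distribution of $(\mathbf u,\boldsymbol\xi^{(N)})$ is within $\epsilon$ of $\mu$ in $W_2$.*

*Proof.* Finite entropy implies $\mu(|\mathbf v|^2)<\infty$. By mixing $\mu$ with a small amount of $P\otimes\gamma_d$, we may assume that $H(\mu)<R$. Let $f_0$ be its density, and put
$$
f_1=(1-M^{-1})\min(f_0,M)+c(\mathbf u),
$$
where $c(\mathbf u)\in[M^{-1},1]$ makes $\int f_1d\gamma_d=1$. As $M\to\infty$, we have $f_1\to f_0$ almost everywhere and $f_1\le f_0+1$. Dominated convergence gives convergence in $W_2$ and convergence of $H$.

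Next approximate $f_1$ in $L^1(P\otimes\gamma_d)$ by smooth functions with values in $[M^{-1},M+1]$ that are constant outside a compact set. Divide each by its integral over $\mathbf v$. The results are regular, and bounded convergence applies. We obtain a regular $f$ with $H(\mu_f)<R$ and $W_2(\mu_f,\mu)<\epsilon/2$.

For this $f$, the drift (2.1) is bounded and Lipschitz in all its arguments. We recall Föllmer's argument. Fix $\mathbf u$, and let $\boldsymbol\xi_t$ be a standard Brownian motion. By Itô's formula, the martingale $Z_t=E\{f(\mathbf u,\boldsymbol\xi_1)\mid\boldsymbol\xi_t\}$ satisfies $dZ_t=Z_t\mathbf b^{\rm T}d\boldsymbol\xi_t$. Under the measure with density $Z_1$, Girsanov's theorem gives
$$
d\boldsymbol\xi_t=\mathbf b(t,\mathbf u,\boldsymbol\xi_t)\,dt+d\mathbf W_t
$$
for a Brownian motion $\mathbf W$, and $\boldsymbol\xi_1$ has density $f(\mathbf u,\cdot)$ relative to $\gamma_d$. Taking the mean of $\log Z_1$ under this measure and integrating over $\mathbf u$ gives
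$$
H(\mu_f)=\tfrac12E\int_0^1|\mathbf b(t,\mathbf u,\boldsymbol\xi_t)|^2dt .
$$

The chain (S.4) is the Euler scheme for this equation. Since the drift is bounded and Lipschitz, the scheme converges in mean square, uniformly in time and in $\mathbf u$. Its terminal distribution thus tends to $\mu_f$ in $W_2$, and its energy tends to $H(\mu_f)$. Take $N$ large. ∎

### S4. Proofs of Theorems 1 and 2 and Proposition 1

*Proof of Theorem 2.* Take $(f,N)$ from Lemma 4, with $\epsilon/2$ in place of $\epsilon$. Number the rounds $k=1,\dots,K=Nd$, and list the coordinates of the $\mathbf g^{(j)}$ in the same order as $g_1,\dots,g_K$. In the ideal chain, $g_k$ given the past is $N(b_k,1)$, where $b_k=b_k(\mathbf u,g_1,\dots,g_{k-1})$ is bounded and Lipschitz. Put $R_k=Eb_k^2/2$, so that $\sum_kR_k<R$.

The distribution $Q_k$ of $(\mathbf u,g_1,\dots,g_k)$ has log density
$$
\phi_k=\sum_{j\le k}(b_jg_j-b_j^2/2)
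$$
relative to $P\otimes\gamma_k$. This function is admissible and grows at most linearly.

Let $\boldsymbol\beta_k$ and $s_k$ be the vector and the count produced in round $k$. Let $\widehat Q_k$ be the empirical distribution of $(\mathbf u_i,\boldsymbol\beta_1^{\rm T}\mathbf z_i,\dots,\boldsymbol\beta_k^{\rm T}\mathbf z_i)$. We prove by induction that $W_2(\widehat Q_k,Q_k)=o_P(1)$. For $k=0$ this follows from (C2).

Suppose that it holds before round $k$. The working response $b$ of that round consists of the values of $b_k$ at the $n$ observations. Therefore, in probability,
$$
|b|^2/n\to2R_k,\qquad s_k\ell/n\to R_k. \tag{S.5}
$$
In particular, $s_k\le s$ with probability tending to one. If $R_k>0$, Lemma 3 and the inequality $2s_k\ell\ge|b|^2$ give
$$
\widehat Q_k(b_kg_k)=\frac1{ns_k^{1/2}}\sum_{l\text{ kept}}\Big|\sum_ib_iz_{il}\Big|
\ge\{1-o_P(1)\}\frac{(2s_k\ell)^{1/2}|b|}n\ge2R_k-o_P(1).
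$$
If $R_k=0$, the final inequality holds because the left side is nonnegative. The same bounds hold for the earlier rounds. Summing, we find
$$
\widehat Q_k(\phi_k)\ge r_k-o_P(1),\qquad r_k=R_1+\dots+R_k. \tag{S.6}
$$

By (S.5), there is a nonrandom sequence $\eta_n\to0$ such that, with probability tending to one, $\Gamma=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_k)$ has at most $n(r_k+\eta_n)/\ell$ nonzero rows. By (S.1), such supports form a family of rate $r_k$. The columns of $\Gamma$ are orthonormal, and its rows have norm at most $s^{-1/4}$.

Since $\Gamma$ is supported on the pool, $\Gamma^{\rm T}\Sigma\Gamma=I+o(1)$, with equality to $I$ in design (b). By (S.3), standardizing $\Gamma$ changes both $\widehat Q_k$, in $W_2$, and $\widehat Q_k(\phi_k)$ by $o_P(1)$. Lemma 2 and (S.6) now complete the induction.

The index $\widetilde{\mathbf B}^{\rm T}\mathbf z$ is the same linear function of $(\boldsymbol\beta_k^{\rm T}\mathbf z)_{k\le K}$ as $\boldsymbol\xi^{(N)}$ is of $(g_k)_{k\le K}$. Step 4 multiplies it by $I+o(1)$. Hence $W_2(\mu_{\widehat{\mathbf B}},\mu)\le\epsilon/2+o_P(1)$. Finally, $\sum_ks_k/s\to r_K/R<1$, and in design (b) the rows of $\widehat{\mathbf B}=\widetilde{\mathbf B}$ have norm at most $s^{-1/4}$. So $\widehat{\mathbf B}\in\mathcal B_n$ with probability tending to one. ∎

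*Proof of Theorem 1.* The first statement is Lemma 1(iii) for the sets of size at most $s$, which have rate $R$ by (S.1). For the second, apply Theorem 2 at the points of a finite $\epsilon$-net of the compact set $\mathcal K_R$, and use $\rho\le W_2$. ∎

*Proof of Proposition 1.* Let $\boldsymbol\beta$ equal $\pm s^{-1/2}$ on the kept covariates, according to the signs of their scores. By Lemma 3, the empirical mean of $\phi_0=b(\mathbf u)v_1-b(\mathbf u)^2/2$ at $v_1=\boldsymbol\beta^{\rm T}\mathbf z$ is at least $R-o_P(1)$.

Let $\mathbf B\in\mathcal B_n$ be any data-dependent matrix supported on the kept set. Write $\mathbf B=\boldsymbol\beta\mathbf a^{\rm T}+\Gamma A$, where $(\boldsymbol\beta,\Gamma)$ has $d+1$ orthonormal columns supported on that set, and $\mathbf a\mathbf a^{\rm T}+A^{\rm T}A=I_d$. Apply Lemma 2 to $(\boldsymbol\beta,\Gamma)$ with $r=R$. In the limit, given $\mathbf u$, the $d+1$ indices are independent normal variables with unit variances and means $b(\mathbf u),0,\dots,0$.

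The linear map $(\mathbf a,A^{\rm T})$ has norm one and sends this distribution to the stated one. Uniformity follows by choosing $\mathbf B$ to nearly maximize the discrepancy. ∎

### S5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Part (i), including its attainment by the algorithm, follows from Theorems 1 and 2 and the compactness of $\mathcal K_R$.

For (ii), write $L_\theta=L(\cdot,\cdot,\theta)$. The map $(\mu,\theta)\mapsto\mu(L_\theta)$ is lower semicontinuous under weak convergence, since $L$ is continuous and nonnegative. By (3.1), it is continuous under $W_2$ convergence. Theorem 1 therefore bounds the empirical infimum below by $\min_{\mathcal K_R\times\Theta}\mu(L_\theta)-o_P(1)$, and Theorem 2 supplies the matching upper bound. Applying the lower bound to closed subsets of $\Theta$ gives the statement about near-minimizers.

It remains to identify $U(r)=\min_{\mathcal K_r}\mu(L_\theta)$. On $[0,\infty)$ this function is finite, convex and nonincreasing, and it is lower semicontinuous by compactness. Convex duality gives
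$$
U(r)=\sup_{\tau>0}\Big[\inf_\mu\{\mu(L_\theta)+\tau H(\mu)\}-\tau r\Big],\qquad r\ge0,
$$
where $\mu$ has $\mathbf u$-marginal $P$. By the Gibbs variational formula, applied for each $\mathbf u$, the infimum equals $-\tau E\log\int e^{-L_\theta/\tau}d\gamma_d$. Thus $U(R)=V(\theta)$. ∎

*Proof of Theorem 4.* By the duality just proved, $\Psi$ is the minimum of $E_\mu L(Y,a_1w+a_2w'+a_3v,\theta)$ over the ball $\mathcal K_{R(1-t)}$ formed with $\mathbf u=(w,Y,w')$. It is lower semicontinuous on the compact set $\mathcal D$.

*Lower bound.* Let $\mathcal A$ be the support of $\boldsymbol\beta_0$, enlarged by one artificial independent normal covariate so that $|\mathcal A|\ge2$. If $\boldsymbol\beta$ selects $ts$ active covariates, write
$$
\boldsymbol\beta=a_1\boldsymbol\beta_0+a_2\mathbf e+a_3\boldsymbol\zeta .
$$
Here $\mathbf e$ is a unit vector supported on $\mathcal A$ and orthogonal to $\boldsymbol\beta_0$. The unit vector $\boldsymbol\zeta$ has at most $(1-t)s+1$ nonzero entries, all outside $\mathcal A$. The Cauchy–Schwarz inequality gives $a_1^2\le F_n(t)(a_1^2+a_2^2)$.

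Rotate the coordinates within $\mathcal A$ so that one of them is $w$. All the remaining covariates are then standard normal and independent of $(w,Y)$. Let $\mathcal A'$ be the set of the other rotated coordinates, which has size $O(s)$. We apply Lemma 1(iii), with $\mathbf u=(w,Y)$, twice.

- For $\mathbf e$ alone, use the single support $\mathcal A'$, which has rate zero.
- For $(\mathbf e,\boldsymbol\zeta)$, use the unions of $\mathcal A'$ with at most $(1-t')s+1$ other covariates. For each rational $t'\in[0,1]$, this family has rate $R(1-t')$.

Every subsequence has a further subsequence on which these countably many conclusions hold almost surely. Along it, take any limit point of the parameters $(t,a_1,a_2,a_3,\theta)$ of the minimizer and of the empirical distribution of $(w,Y,\mathbf e^{\rm T}\mathbf x,\boldsymbol\zeta^{\rm T}\mathbf x)$. The limiting parameters lie in $\mathcal D$, because $F_n$ is monotone and $F$ is continuous.

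By the first application, the third variable is standard normal and independent of $(w,Y)$ in the limit. By the second, the limit has entropy at most $R(1-t)$. Lower semicontinuity shows that the limiting loss is at least $\Psi$ at that point.

*Upper bound.* Take a minimizer of $\Psi$ and a corresponding optimal $\mu$. Perturb the parameters slightly, and mix $\mu$ with a small amount of the product distribution. At an arbitrarily small cost in loss, we can arrange that
$$
0<t<1,\qquad a_1^2<F(t)(a_1^2+a_2^2),\qquad H(\mu)\le R(1-t).
$$
Here we use that $F(t)>0$ for $t>0$, which holds because $\boldsymbol\beta_0$ has $O(s)$ nonzero entries.

For large $n$, there is a nonrandom vector supported on the $\lfloor ts\rfloor$ largest coordinates of $\boldsymbol\beta_0$, with squared norm $a_1^2+a_2^2$ and inner product $a_1$ with $\boldsymbol\beta_0$. Its index is $a_1w+a_2w'$, where $w'$ is standard normal and independent of $(w,Y)$. Apply Theorem 2 to the inactive covariates not yet used, with $\mathbf u=(w,Y,w')$ and sparsity $\lfloor(1-t)s\rfloor$. Adding $a_3$ times the resulting vector gives an $s$-sparse unit vector whose loss is arbitrarily close to $\min\Psi$.

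The two bounds prove the limit. They also force every limit point considered above to minimize $\Psi$. ∎

*Proof of (5.1).* The variable $e=Y-\theta(a_1w+a_2w')$ is normal with variance $S\ge\sigma^2+1-F(t)$. Also, $I(e;v)\le H(\mu)\le R(1-t)$. The maximum entropy inequality therefore gives $E(e-\theta a_3v)^2\ge Se^{-2R(1-t)}$.

For equality, take $\theta a_1=F(t)$ and $\theta^2a_2^2=F(t)\{1-F(t)\}$, so that $S=\sigma^2+1-F(t)$. Let $v$ be standard normal, jointly normal with $e$, and independent of $(w,Y,w')$ given $e$. Choose its squared correlation with $e$ to be $1-e^{-2R(1-t)}$, and let $\theta a_3$ be the coefficient in the regression of $e$ on $v$. Then $H(\mu)=R(1-t)$ and $\theta^2\le F(t)+S=1+\sigma^2$, as required. ∎
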